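# Sharp Oracle Thresholds for Minimizing Regularized Nonconvex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what first-order methods can achieve in the global minimization of an indefinite quadratic regularized by a power of a norm. This is the subproblem of the regularized Newton method. For the Euclidean norm, any fixed accuracy is reached with a number of gradients logarithmic in the dimension $n$. For the $\ell_q$-norm with $2<q<\infty$, we prove that there is a threshold $\alpha^*<1$. Every smaller fraction of the optimal decrease is obtained, up to a small additive error, with polylogarithmically many gradients. Every larger fraction requires $\Omega(n)$ gradients, even for randomized methods with unlimited computation. For the regularizer $\sum_i|x_i|^3$, the threshold is $\pi/8$. For $\ell_q$-sums of any finite-dimensional normed space, it is given exactly by the Gaussian type-2 constant of that space, and for concave quadratics by the cotype-2 constant of its dual. In particular, Nesterov's ratio $2/\pi$ for maximizing a convex quadratic form over the cube cannot be improved with $o(n)$ matrix-vector products.

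## 1. Introduction

Since Nemirovski and Yudin (1983), the difficulty of an optimization problem has been measured by the number of oracle calls needed to solve it. Such bounds hold without complexity-theoretic assumptions and allow any amount of computation between the calls.

Doikov (2022) proved lower bounds of this kind for a convex function plus a power of a norm. His paper ends with two questions, one on quadratic smooth parts and one on non-Euclidean norms. In the convex case, Berg Thomsen and Doikov (2024) answered the first for the Euclidean norm. Rates over non-Euclidean balls, closely related to the second, were found by Ouyang (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026).

When the Newton method is applied to a nonconvex objective, the quadratic is indefinite. With Euclidean regularization, its global minimum remains tractable (Nesterov and Polyak, 2006). Randomized Krylov methods approximate it at a cost logarithmic in the dimension (Carmon and Duchi, 2018). Gratton and Toint (2021) proposed regularization by other norms, with inexact steps. We ask how close to the global minimum such a step can be.

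Consider the problem
$$
\min_{x\in\mathbb R^n}\Big\{F(x)\stackrel{\rm def}{=}\tfrac12\langle Ax,x\rangle-\langle b,x\rangle+\tfrac{\sigma}{p}\|x\|^p\Big\},\tag{1}
$$
where $p>2$, $\sigma>0$, and the symmetric matrix $A$ satisfies
$$
|\langle Ax,x\rangle|\le L\|x\|^2,\qquad x\in\mathbb R^n.\tag{2}
$$
The natural scale of the values is $\mathcal R=(L^p/\sigma^2)^{1/(p-2)}$. Since $F(0)=0$, a point with $F(x)\le\alpha F^*$ achieves the fraction $\alpha$ of the optimal decrease.

We fix an arbitrary normed space $X=(\mathbb R^m,\|\cdot\|_X)$, split $x$ into $N$ blocks of size $m$, and use the norm
$$
\|x\|=\Big(\sum_{j=1}^N\|x_j\|_X^q\Big)^{1/q},\qquad n=mN.
$$
For $X=\mathbb R$, this is the $\ell_q$-norm. We write $|\cdot|$ for the Euclidean norm, $q'$ for the conjugate exponent, and $g,g_i$ for standard Gaussian variables or vectors.

For quadratics, a first-order oracle is equivalent to the map $x\mapsto Ax$. A *method* knows $b,L,\sigma,p$ and the norm. It makes at most $T$ adaptive calls, possibly at random, and returns a point $\hat x$.

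The answer involves the Gaussian type-2 constant of $X$ and the Gaussian cotype-2 constant of its dual:
$$
\tau_q(X)=\sup\frac{(\mathbb E\|\sum_i g_iz_i\|_X^q)^{1/q}}{(\sum_i\|z_i\|_X^2)^{1/2}},\qquad
\kappa_q(X)=\sup\frac{(\sum_i\|z_i\|_{X^*}^2)^{1/2}}{(\mathbb E\|\sum_i g_iz_i\|_{X^*}^{q'})^{1/q'}}.
$$
The suprema are over finite families of nonzero vectors. With $\gamma_q=(\mathbb E|g_1|^q)^{1/q}$, we have $\tau_q(\mathbb R)=\gamma_q$ and $\kappa_q(\mathbb R)=1/\gamma_{q'}$. We treat two classes:

- **(I) Indefinite:** $A$ is symmetric, $1\le q<\infty$, and $\Gamma=\tau_q(X)$.
- **(C) Concave:** $A\preceq0$, $2\le q\le\infty$, and $\Gamma=\kappa_q(X)$.

In both, we put
$$
\boxed{\ \alpha^*=\Gamma^{-2p/(p-2)}\ }
$$

Let $q\ge2$ and $b=0$. We prove that every fraction above $\alpha^*$ requires $\Omega(n)$ calls, which is the order needed to read the whole matrix. The fraction $\alpha^*$ is reached, up to an additive error $\varepsilon\mathcal R$, with $O(\ln^5n)$ calls. For $\ell_q$-norms with $p\le q<\infty$, the threshold in class (I) is the same when $b$ is arbitrary.

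| Norm | Class | Threshold | Reference |
|---|---|---|---|
| $\ell_2$ | (I) | $1$ | Carmon and Duchi (2018) |
| $\ell_q$-sum of $X$, $2\le q<\infty$ | (I) | $\tau_q(X)^{-2p/(p-2)}$ | **Theorems 2 and 7** |
| $\ell_3$, with $p=3$ | (I) | $\pi/8$ | special case |
| $\ell_4$, with $p=4$ | (I) | $1/3$ | special case |
| $\ell_q$, $q<2$ or $q=\infty$ | indefinite | $0$ | **Corollary 3** |
| $\ell_q$-sum of $X$, $2\le q\le\infty$ | (C) | $\kappa_q(X)^{-2p/(p-2)}$ | **Theorems 2 and 7** |
| $\ell_\infty$ | (C) | $(2/\pi)^{p/(p-2)}$ | special case |

For $b=0$, the problem is equivalent to maximizing a quadratic form over the unit ball. Put $M=-A$, $Q(x)=\langle Mx,x\rangle/\|x\|^2$ with $Q(0)=0$, and $Q^*=\max Q$. Then
$$
\min_{t\in\mathbb R}F(tx)=-\tfrac{p-2}{2p}\,\sigma^{-2/(p-2)}\,Q(x)_+^{\,p/(p-2)}.\tag{3}
$$
So the threshold for the ratio $Q(\hat x)/Q^*$ is $\Gamma^{-2}$.

Some of these constants are known from polynomial-time approximation. Semidefinite relaxation gives the ratio $2/\pi$ for convex forms on the cube (Nesterov, 1998), and improving it is NP-hard (Briët et al., 2017). The same holds for the ratio $\gamma_q^{-2}$ on the $\ell_q$-ball (Kindler et al., 2010; Guruswami et al., 2016). Bhattiprolu et al. (2021) related constant-factor approximation in general norms to type and cotype. We take the relaxation and its Gaussian rounding from this literature. Its hardness results do not bound the number of oracle calls, because computation is free in our model.

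Our main contribution is the lower bound. Earlier bounds for Euclidean eigenvalue problems are logarithmic in $n$ at fixed accuracy (Simchowitz et al., 2018), or linear at an accuracy that vanishes with $n$ (Braverman et al., 2020). We obtain a linear bound at fixed accuracy, with the exact constant.

Section 2 introduces the random matrix behind the hard instances. Section 3 proves the lower bound, and Section 4 gives the matching method. Section 5 lists what remains open. The lemmas are proved in the Appendix.

## 2. A Hidden Direction

Let $\mu$ be a symmetric, finitely supported distribution on $\mathbb R^k$ with identity covariance. Take the following independent objects:

- a vector $s\in\mathbb R^{kN}$ whose $N$ blocks are independent with law $\mu$;
- a uniform unit vector $u\in\mathbb R^d$;
- standard Gaussian $g\in\mathbb R^{kN}$ and $Z\in\mathbb R^{kN\times d}$.

For $0<\eta\le\frac12$, define
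$$
v=\sqrt{1-\eta^2}\,s+\eta g,\qquad G=vu^\top+Z(I-uu^\top).\tag{4}
$$
Thus $Gu$ is close to $s$, while $Gw$ is Gaussian for every $w\perp u$.

**Lemma 1.** *There is a constant $C_\mu\ge1$, depending only on $\mu$, with the following property. Let $d\le N$, $0<\theta\le\frac12$ and $T\ge1$. If a randomized algorithm makes at most $T$ adaptive products with $G$ or $G^\top$ and returns a unit vector $\hat w\in\mathbb R^d$, then*
$$
\mathbb P\big(\langle\hat w,u\rangle^2>\theta\big)\le C_\mu\,\frac{\theta^2N+T\ln(1/\eta)}{\theta d}.
$$

When $d$ is proportional to $N$, finding $u$ therefore takes $\Omega(N)$ products. The numerator contains $\theta^2$ rather than $\theta$ because $\mu$ has the same first two moments as the Gaussian law.

Model (4) comes from non-Gaussian component analysis (Blanchard et al., 2006). Lower bounds for it are known against statistical queries (Diakonikolas et al., 2017) and bounded memory (Dudeja and Hsu, 2024). For related models, Celentano et al. (2020) treat a constant number of products combined with coordinatewise operations. Lemma 1 allows linearly many products and arbitrary operations.

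## 3. Lower Complexity Bound

**Theorem 2.** *Consider class (I) or (C), and let $\alpha>\alpha^*$. There is $c>0$, depending only on $X,q,p,\alpha$, with the following property. For every randomized method with $1\le T\le cn$ calls, the class contains a problem (1)–(2) with $b=0$ and $F^*<0$ on which, with probability at least $0.9$,*
$$
F(\hat x)>\alpha F^*.
$$
*For $q\ge2$, this inequality can be replaced by $F(\hat x)\ge\alpha F^*+c\mathcal R$.*

**Proof.** Multiply the norm by $N^{-1/q}$, so that it averages over the blocks. This changes $L$ and $\sigma$ but preserves $\mathcal R$.

Fix a small $\varepsilon>0$. We construct a random symmetric matrix $M$, positive semidefinite in class (C), such that with probability at least $0.98$ its quotient $Q$ satisfies
$$
\sup_x|Q(x)|\le L_0,\qquad Q^*\ge1-\varepsilon,\qquad Q(\hat x)\le\Gamma^{-2}+\varepsilon.\tag{5}
$$
Here $L_0$ is deterministic, and it is independent of $N$ when $q\ge2$. The method is run on $A=-(L/L_0)M$.

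This suffices. By averaging, some fixed $M$ satisfies (5) with probability at least $0.98$ over the method alone. Then (3) gives
$$
F(\hat x)-\alpha F^*\ge\tfrac{p-2}{2p}L_0^{-\frac p{p-2}}\,\mathcal R\Big[\alpha(1-\varepsilon)^{\frac p{p-2}}-(\Gamma^{-2}+\varepsilon)^{\frac p{p-2}}\Big],
$$
and the bracket is positive for small $\varepsilon$.

*Construction.* Choose $0<h<\Gamma$ with $h^{-2}<\Gamma^{-2}+\varepsilon$. Take nonzero vectors $z_1,\dots,z_k$, in $X$ for class (I) and in $X^*$ for class (C), whose norms $l_i$ satisfy $\sum_i l_i^2=1$. By the definition of $\Gamma$, we can arrange that
$$
\text{(I)}\quad \Big(\mathbb E\big\|\textstyle\sum_i g_iz_i\big\|_X^q\Big)^{1/q}>h,\qquad\quad
\text{(C)}\quad \Big(\mathbb E\big\|\textstyle\sum_i g_iz_i\big\|_{X^*}^{q'}\Big)^{1/q'}<1/h.\tag{6}
$$

Let $\mu$ put mass $l_i^2/2$ on each of the points $\pm e_i/l_i$. Its covariance is the identity. Let $J:\mathbb R^{kN}\to\mathbb R^n$ apply the matrix $[z_1,\dots,z_k]$ to every block. Then every block of $Js$ has norm one. With $G$ from (4), put
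$$
H=JG,\qquad \beta=N\sum_i|z_i|^2,\qquad |x|_\circ=|x|/\sqrt\beta,\qquad w(x)=H^\top x/\beta.
$$
For $0<\delta\le\frac12$, to be fixed later, we choose
$$
\boxed{\ \eta=\delta,\qquad d=\lceil\delta^2N\rceil,\qquad\theta=\frac{\delta^2}{200C_\mu}\ }
$$
and assume that
$$
5T\le\theta^2N/\ln(1/\delta).\tag{7}
$$
This implies $\delta^2N\ge1$. Below, $C$ denotes constants depending only on $X$ and the vectors $z_i$.

*Typical properties.* Fix a function $\Phi:\mathbb R^n\to\mathbb R$ that is $1$-Lipschitz for $|\cdot|_\circ$. With probability at least $0.99$, all of the following hold:

- **(a)** $|v|+\|Z\|_{\rm op}\le C\sqrt N$. Hence $|Hw|_\circ\le C|w|$ and $|w(x)|\le C|x|_\circ$ for all $w,x$.
- **(b)** $|Js-Hu|_\circ\le C\delta$.
- **(c)** $|w(Hu)-u|\le C\delta$.
- **(d)** $|\Phi(JZw)-\mathbb E\Phi(Jg)|\le C\sqrt\delta$ for all unit vectors $w$.

Properties (a) and (b) follow from Markov's inequality, using $\mathbb E\|Z\|_{\rm op}\le\sqrt{kN}+\sqrt d$ and $Js-Hu=J(s-v)$. For (c), write
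$$
w(Hu)=|Jv|_\circ^2\,u+(I-uu^\top)Z^\top J^\top Jv/\beta.
$$
The coefficient $|Jv|_\circ^2$ has mean $1$ and variance at most $C/N$. The second term has mean square at most $Cd/N$.

For (d), Gaussian concentration bounds the probability of a deviation $t$ at a fixed $w$ by $2e^{-Nt^2/2}$. Take a $\delta$-net of the sphere with at most $(3/\delta)^d$ points. A union bound and (a) give a uniform deviation of at most $C\delta\sqrt{\ln(1/\delta)}\le C\sqrt\delta$.

*The output.* In both classes, $M$ will be a known polynomial of degree at most two in $HH^\top$. So the run of the method and the vector $w(\hat x)$ are determined by at most $4T+1\le5T$ products with $G$ and $G^\top$.

Let $\hat w=w(\hat x)/|w(\hat x)|$, or a fixed unit vector if $w(\hat x)=0$. By Lemma 1 and (7), we have $|\langle\hat w,u\rangle|\le\delta$ with probability at least $0.99$. Moreover,
$$
H\hat w-JZ\hat w=\langle\hat w,u\rangle J(v-Zu).
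$$
Together with (a) and (d), this gives
$$
|\Phi(H\hat w)-\mathbb E\Phi(Jg)|\le C\sqrt\delta.\tag{8}
$$
From now on, we assume (a)–(d) and (8).

*Class (C).* Take $M=HH^\top/N^2$. For the pairing $\langle x,y\rangle/N$, the dual norm is
$$
\|y\|_\diamond=\Big(\frac1N\sum_j\|y_j\|_{X^*}^{q'}\Big)^{1/q'}.
$$
Since $q'\le2$, it is at most $C|y|_\circ$. By (a), (b) and $\|Js\|_\diamond=1$,
$$
1-C\delta\ \le\ \sqrt{Q^*}=\max_{|w|=1}\|Hw\|_\diamond\ \le\ C.
$$
Let $\Phi=\|\cdot\|_\diamond/C$. From $|H^\top\hat x|=\langle\hat x,H\hat w\rangle$, (8), Jensen's inequality and (6), we obtain
$$
\sqrt{Q(\hat x)}\le\|H\hat w\|_\diamond\le1/h+C\sqrt\delta.
$$
This proves (5) for small $\delta$.

*Class (I).* Define $M$ by
$$
\boxed{\ \langle Mx,x\rangle=|w(x)|^2-\tfrac1\delta\,|x-Hw(x)|_\circ^2\ }
$$
By (a), $|\langle Mx,x\rangle|\le C\delta^{-1}|x|_\circ^2$. This provides $L_0$. For $q\ge2$ it is independent of $N$, since then $|x|_\circ\le C\|x\|$.

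By (a)–(c), we have $|w(Js)-u|\le C\delta$ and $|Js-Hw(Js)|_\circ\le C\delta$. As $\|Js\|=1$, it follows that $Q^*\ge1-C\delta$.

Take $\Phi(x)=\min\{|x-y|_\circ:\|y\|\le h\}$ and $\Delta=\mathbb E\Phi(Jg)$. Suppose that $Q(\hat x)>0$. Then $w(\hat x)\ne0$, and we can rescale $\hat x$ so that $w(\hat x)=\hat w$. The definition of $M$ gives
$$
\langle M\hat x,\hat x\rangle\le1,\qquad|\hat x-H\hat w|_\circ<\sqrt\delta.
$$
By (8), $\Phi(\hat x)\ge\Delta-C\sqrt\delta$. If this is positive, then $\|\hat x\|>h$. Therefore
$$
\Delta>C\sqrt\delta\quad\Longrightarrow\quad Q(\hat x)\le h^{-2}.\tag{9}
$$

It remains to bound $\Delta$ from below. By (6), there is $K$ with $\mathbb E\min\{\|\sum_i g_iz_i\|_X,K\}^q>h^q$. Consider the function
$$
x\mapsto\frac1N\sum_j\min\{\|x_j\|_X,K\}^q.
$$
It is at most $h^q$ on the ball $\|x\|\le h$, and its Lipschitz constant for $|\cdot|_\circ$ is bounded independently of $N$. Hence $\Delta$ exceeds a positive constant independent of $N$, and (5) holds for small $\delta$.

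In both classes, $\delta$ does not depend on $N$. So (7) holds whenever $T\le cn$. $\square$

Outside the range $2\le q<\infty$, no positive fraction can be guaranteed for indefinite matrices with $o(n)$ calls.

**Corollary 3.** *Let the norm be $\ell_q$.*

1. *If $1\le q<2$, the conclusion of Theorem 2 for class (I) holds for every $\alpha>0$.*
2. *If $q=\infty$, then for every randomized method with $1\le T<n$ calls there is a symmetric $M$ with $Q^*>0$ such that $Q(\hat x)\le CQ^*/\ln(n/T)$ with probability at least $0.9$. Here $C$ is an absolute constant.*

**Proof.** For the first part, view the $\ell_q$-norm as an $\ell_q$-sum of copies of $X=\ell_q^m$. The standard basis gives $\tau_q(X)\ge\gamma_qm^{1/q-1/2}$, which tends to infinity with $m$. If $m$ does not divide $n$, pad the matrix with zeros.

For the second part, we may assume that $n/T$ is large. The proof for class (I) used $q<\infty$ only to choose $h$ and the $z_i$ and to bound $\Delta$. Run it with $X=\mathbb R$, $k=1$, $z_1=1$, and
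$$
\delta=(T/n)^{1/5},\qquad h^2=\tfrac14\ln(1/\delta).
$$
Then (7) holds. Also $\Delta\ge\mathbb E(|g_1|-h)_+\ge c\,e^{-h^2}=c\,\delta^{1/4}$. So (9) applies, and $Q^*\ge\frac12$. $\square$

Thus the ratio of order $1/\ln n$ given by semidefinite relaxation on the cube (Nemirovski et al., 1999) cannot be improved in order with $n^{0.99}$ products.

## 4. Matching Upper Bound

Let $q\ge2$. We replace $xx^\top$ by a matrix $\Sigma\succeq0$. For an $m\times m$ matrix $S\succeq0$, define
$$
\nu(S)=\min\Big\{\sum_i\|z_i\|_X^2:\ S=\sum_iz_iz_i^\top\Big\},\qquad
\mathcal N(\Sigma)=\big\|(\nu(\Sigma_{jj}))_{j\le N}\big\|_{q/2},
$$
where $\Sigma_{jj}$ are the diagonal blocks of $\Sigma$.

The function $\nu$ is the gauge of the compact convex hull of $\{zz^\top:\|z\|_X\le1\}$. Hence $\mathcal N$ is closed and convex, and $\mathcal N(xx^\top)\le\|x\|^2$. It is equivalent to $\|\operatorname{diag}\Sigma\|_{q/2}$ up to factors depending only on $X$.

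The first lemma is Gaussian rounding.

**Lemma 4.** *Let $\Sigma=YY^\top$ and $\langle M,\Sigma\rangle>0$, with $M\succeq0$ in class (C). From $Y$ and $MY$ one can find $x$ such that*
$$
Q(x)\ge\frac{\langle M,\Sigma\rangle}{\Gamma^2\,\mathcal N(\Sigma)}.
$$

The second solves the relaxation with few products. It is a version of the sketched matrix multiplicative weights method of Arora and Kale (2016).

Fix a partition of $n\ge2$ coordinates into blocks of size at most $m$. Write $\operatorname{Diag}\Sigma$ for the block-diagonal part of $\Sigma$. Let $\mathcal S$ be the set of block-diagonal positive semidefinite matrices of trace one.

**Lemma 5.** *Let $M$ be symmetric with $\|M\|_{\rm op}\le1$, let $\Psi$ be a known proper closed convex function on $\mathcal S$, and let $\varepsilon,\zeta\in(0,1)$. With $C(m,\varepsilon)\zeta^{-2}\ln^2n$ products, one can compute*

- *a matrix $Y$ with at most $C(m,\varepsilon)\zeta^{-2}$ columns and $\|Y\|_F=1$, and*
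- *a block-diagonal matrix $D$ with $\langle D,S\rangle\le\Psi(S)$ for all $S\in\mathcal S$,*

*such that, with probability at least $1-\zeta$,*
$$
\lambda_{\max}(M-D)\le\langle M,YY^\top\rangle-\Psi(\operatorname{Diag}YY^\top)+\varepsilon.\tag{10}
$$

By (10), $YY^\top$ maximizes $\langle M,\Sigma\rangle-\Psi(\operatorname{Diag}\Sigma)$ within $\varepsilon$ among positive semidefinite matrices of trace one.

We will use this in a rescaled form. Suppose that $\pm M\preceq E$ for a known positive diagonal matrix $E$. Substitute $\Sigma=BE^{-1/2}\Sigma'E^{-1/2}$ and add a slack coordinate. Then Lemma 5 solves, within $\varepsilon B$ and in factored form, any feasible problem
$$
\max\big\{\langle M,\Sigma\rangle-\Psi(\operatorname{Diag}\Sigma):\ \Sigma\succeq0,\ \langle E,\Sigma\rangle\le B\big\}\tag{11}
$$
with closed convex $\Psi$. The third lemma finds a suitable $E$.

**Lemma 6.** *Suppose that $|\langle M,\Sigma\rangle|\le C_0\|\operatorname{diag}\Sigma\|_{q/2}$ for all $\Sigma\succeq0$, with $C_0$ known. With $O(\ln^5n)$ products one can find a positive diagonal $E$ such that, with probability at least $0.95$,*
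$$
\pm M\preceq E,\qquad\langle E,\Sigma\rangle\le5C_0\|\operatorname{diag}\Sigma\|_{q/2}\quad\text{for all }\Sigma\succeq0.
$$

**Theorem 7.** *Consider class (I) or (C) with $q\ge2$, $n\ge2$ and $b=0$. For every $\varepsilon>0$, a randomized method with $C(X,q,p,\varepsilon)\ln^5n$ calls achieves, with probability at least $0.9$,*
$$
F(\hat x)\le\alpha^*F^*+\varepsilon\mathcal R.
$$
*In class (I) with $X=\mathbb R$ and $p\le q<\infty$, the same holds for arbitrary $b$, with the error term $\varepsilon(\mathcal R+|F^*|)$.*

**Proof.** By rescaling $x$ and $F$, we assume that $L=\sigma=\mathcal R=1$.

*The case $b=0$.* Apply Lemma 4 to $\pm M$ in class (I), and to $M$ in class (C). Together with (2), it gives $|\langle M,\Sigma\rangle|\le\Gamma^2\mathcal N(\Sigma)$. So Lemma 6 applies with $C_0=C(X,q)$. It yields $E$ and a constant $B=C(X,q)$ such that $\mathcal N(\Sigma)\le1$ implies $\langle E,\Sigma\rangle\le B$.

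Solve (11) with $\Psi$ the indicator of $\{\mathcal N\le1\}$ and with $\zeta=0.05$. We obtain $Y$ with
$$
\mathcal N(YY^\top)\le1,\qquad\langle M,YY^\top\rangle\ge Q^*-\varepsilon.
$$
If $\langle M,YY^\top\rangle\le0$, return zero. Otherwise, round by Lemma 4 and minimize $F$ along the resulting line. By (3), $Q^*\le1$ and $\alpha^*\le1$,
$$
F(\hat x)\le-\tfrac{p-2}{2p}\,\alpha^*(Q^*-\varepsilon)_+^{p/(p-2)}\le\alpha^*F^*+\varepsilon/2.
$$

*Arbitrary $b$.* Let $\varrho=\|b\|_{q'}^{1/(p-1)}$. If $\varrho>1$, evaluate $F$ at $\varrho e$, where $\|e\|=1$ and $\langle b,e\rangle=\|b\|_{q'}$. This shows that $|F^*|\ge(\frac12-\frac1p)\varrho^p$, and we replace $F$ by $\varrho^{-p}F(\varrho\,\cdot)$. Hence it suffices to reach the error $\varepsilon$ when $\|b\|_{q'}\le1$. In that case, $F(x^*)\le0$ implies $\|x^*\|\le C(p)$.

Consider the matrices
$$
\widetilde M=\begin{pmatrix}0&b^\top\\ b&-A\end{pmatrix},\qquad
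\widetilde\Sigma=\begin{pmatrix}\Sigma_0&y^\top\\ y&\Sigma\end{pmatrix}.
$$
The quadratic form of $\widetilde M$ is bounded in absolute value by $3\|\cdot\|_q^2$. So Lemmas 4 and 6 provide $E$ as before.

Solve (11) with $\Psi=\frac2p\mathcal N(\Sigma)^{p/2}$ plus the indicator of $\{\Sigma_0=1\}$. Choose the constant $B$ so that the lift of $(1,x^*)$ is feasible. After rotating the columns of the factor, we have $\Sigma=yy^\top+YY^\top$ and
$$
\widetilde F\stackrel{\rm def}{=}\tfrac12\langle A,\Sigma\rangle-\langle b,y\rangle+\tfrac1p\mathcal N(\Sigma)^{p/2}\le F^*+\varepsilon.
$$
Changing the sign of $y$ if needed, we assume that $\langle b,y\rangle\ge0$.

Let $\xi=y+Yg$. Haagerup (1981) proved that $\mathbb E|\sum_i a_i\epsilon_i|^q\le\gamma_q^q|a|^q$ for independent random signs $\epsilon_i$ and $q\ge2$. By symmetry and the central limit theorem, $\mathbb E|\xi_i|^q\le\gamma_q^q\Sigma_{ii}^{q/2}$. Since $p\le q$,
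$$
\mathbb E\|\xi\|^p\le\gamma_q^p\,\mathcal N(\Sigma)^{p/2}.
$$
Take $t=\gamma_q^{-p/(p-2)}\le1$, so that $t^p\gamma_q^p=t^2=\alpha^*$. Then
$$
\mathbb EF(t\xi)\le t^2\widetilde F\le\alpha^*F^*+\varepsilon.
$$
We return the minimizer of $F$ on the span of $y$ and the columns of $Y$. This costs a constant number of further calls. $\square$

## 5. Discussion

For the norms considered here with $q\ge2$, the guaranteed fraction of the optimal decrease reaches $\alpha^*$ after polylogarithmically many gradients. It then stays there until the number of gradients is proportional to the dimension.

Among these norms, only the Euclidean ones have $\alpha^*=1$ in class (I). For $q>2$, we have $\tau_q(X)\ge\gamma_q>1$. Suppose that $\tau_2(X)=1$, and let $(x_\phi,y_\phi)$ be the rotation of a pair $(x,y)$ by the angle $\phi$. Then
$$
\mathbb E\|g_1x+g_2y\|_X^2\le\|x_\phi\|_X^2+\|y_\phi\|_X^2.
$$
The two sides have the same average over $\phi$, so they are equal for every $\phi$. Comparing $\phi=0$ with $\phi=\pi/4$ gives the parallelogram law.

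Several questions remain. Our lower bound concerns finding a point, and we do not know whether estimating $F^*$ is equally hard. With a linear term, we proved the matching upper bound only for $\ell_q$-norms with $p\le q<\infty$. We did not optimize the power of the logarithm. Finally, it would be interesting to know whether Grothendieck's constant is the oracle threshold for bilinear forms on the cube.

## References

- S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 63, 2016.
- D. Berg Thomsen and N. Doikov. Complexity of minimizing regularized convex quadratic functions. arXiv:2404.17543, 2024.
- V. Bhattiprolu, E. Lee, and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.
- G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 7, 2006.
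- M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.
- Y. Carmon and J. Duchi. Analysis of Krylov subspace solutions of regularized non-convex quadratic problems. *NeurIPS*, 2018.
- M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- N. Doikov. Lower complexity bounds for minimizing regularized functions. arXiv:2202.04545, 2022.
- R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 52, 2024.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 23, 2013.
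- S. Gratton and Ph. Toint. Adaptive regularization minimization algorithms with non-smooth norms and Euclidean curvature. arXiv:2105.07765, 2021.
- V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12, 2016.
- U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.*, 70, 1981.
- G. Kindler, A. Naor, and G. Schechtman. The UGC hardness threshold of the $L_p$ Grothendieck problem. *Math. Oper. Res.*, 35, 2010.
- T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
- A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86, 1999.
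- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9, 1998.
- Yu. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108, 2006.
- Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
- R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16, 1970.
- M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## Appendix A. Proof of Lemma 1

Here $C$ denotes constants depending only on $\mu$, and $R$ is the largest Euclidean norm of a point in its support. We may assume that the algorithm is deterministic. We may also assume that $T+1\le\theta d/4$, since otherwise the bound is trivial for large $C_\mu$.

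Call $w\mapsto Gw$ a *right* query and $x\mapsto G^\top x$ a *left* query. Treat the output as one more right query. By linearity, we may assume that the queries of each kind are orthonormal. Let $W$ and $V$ be the spans of the right and left queries answered so far, and let $t=|P_Wu|^2$.

We stop the run, without answering, at the first right query that would make $t>\theta$. Let $\mathcal E$ be the event that this happens. It contains the event in the lemma. Let $\mathcal T$ consist of $u$ and the transcript of the stopped run. It determines $\mathcal E$.

Let $P_1$ be the model (4), and let $P_0$ be the same model with $v$ standard Gaussian. Write ${\rm KL}(\cdot)$ for the divergence of the law of a variable under $P_1$ from its law under $P_0$. Data processing gives
$$
P_1(\mathcal E)\,\ln\frac1{P_0(\mathcal E)}\le{\rm KL}(\mathcal T)+\ln2.\tag{12}
$$

### A.1. The Gaussian model

Under $P_0$, the matrix $G$ is standard Gaussian and independent of $u$. So the final space $W$ of the unstopped run is independent of $u$, and its dimension is at most $T+1$. Writing a Gaussian vector in $\mathbb R^d$ as $|g|u$ and using Jensen's inequality, we get
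$$
\mathbb E\,e^{d|P_Wu|^2/4}\le\mathbb E\,e^{|P_Wg|^2/4}\le2^{(T+1)/2}.
$$
Hence $P_0(\mathcal E)\le e^{-\theta d/8}$. By (12), it remains to prove that
$$
{\rm KL}(\mathcal T)\le C\big(\theta^2N+T\ln(1/\eta)\big).\tag{13}
$$

### A.2. Simulation of the stopped run

We show that the stopped run uses only one noisy observation of $v$ and $T$ scalar measurements. The observation is revealed gradually, as in stochastic localization (Eldan, 2013).

Put $\widetilde G=P_{V^\perp}GP_{W^\perp}$. The history, in which we include $u$, determines $G_0=G-\widetilde G$. A new query reveals $\widetilde Gw$ or $\widetilde G^\top x$. This is one column or row of $\widetilde G$ in a basis determined by the history. By induction, under $P_0$ the matrix $\widetilde G$ is conditionally standard Gaussian on $V^\perp\otimes W^\perp$. Therefore, given the history,
$$
v=Gu\sim N\big(G_0u,\ (1-t)P_{V^\perp}\big).\tag{14}
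$$

Now let $B_t=tv+B_t^\circ$ for $0\le t\le1$, where $B^\circ$ is an independent standard Brownian bridge in $\mathbb R^{kN}$. Under $P_0$, the process $B$ is a standard Brownian motion with $B_1=v$. We simulate the new part of each answer as follows.

- For a right query $w$ with $\alpha=\langle w,u\rangle\ne0$, replace $\widetilde Gw$ by
$$
P_{V^\perp}(B_{t+\alpha^2}-B_t)/\alpha.
$$
If $\alpha=0$, use a fresh standard Gaussian vector in $V^\perp$.
- For a left query $x$, let $\tilde u=P_{W^\perp}u$, so that $|\tilde u|^2=1-t$. Replace $\widetilde G^\top x$ by
$$
\frac{\langle x,B_1-B_t\rangle}{1-t}\,\tilde u+\chi,
$$
where $\chi$ is a fresh standard Gaussian vector in $W^\perp\cap\tilde u^\perp$.

Two properties hold at every step of the simulation.

First, under $P_0$ and given the history, $h\mapsto P_{V^\perp}(B_{t+h}-B_t)$ is a standard Brownian motion in $V^\perp$. A right query preserves this by independence of increments. A left query preserves it by independence of orthogonal components. Consequently, each simulated answer has the same conditional law as the true one.

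Second,
$$
G_0u=P_VB_1+P_{V^\perp}B_t.
$$
Indeed, a right query adds $P_{V^\perp}(B_{t+\alpha^2}-B_t)$ to both sides, and a left query adds $\langle x,B_1-B_t\rangle x$.

The two properties show that $v=B_1$ has the conditional law (14) in the simulation too. So under $P_0$, the pair $(\mathcal T,v)$ has the same law in the true and simulated runs. In both runs, $P_1$ is obtained from $P_0$ by multiplying by the same function of $v$. Hence the laws also agree under $P_1$.

Put $y=B_\theta$. Since $t\le\theta$ throughout, the simulation uses only:

- auxiliary randomness, consisting of $u$, the fresh Gaussian vectors, and the bridge $(B_t-\frac t\theta y)_{t\le\theta}$;
- the vector $y$;
- the numbers $a_i=\langle x_i,v-y\rangle$, where $x_i$ are the left queries.

The auxiliary randomness has the same law in both models and is independent of $(s,v,y)$. Each $x_i$ is a function of this randomness, $y$, and $a_1,\dots,a_{i-1}$. By adding orthonormal measurements, we assume that there are exactly $T$ of them. The chain rule gives
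$$
{\rm KL}(\mathcal T)\le{\rm KL}(y)+\mathbb E_1\,{\rm KL}(a\mid y,\text{auxiliary randomness}).\tag{15}
$$

### A.3. The noisy observation

Let $\rho=\sqrt{1-\eta^2}$ and $r=\rho\sqrt\theta$. Under $P_1$, given $s$, the vector $y/\sqrt\theta$ has the law $N(rs,(1-r^2)I)$. Under $P_0$, it is standard Gaussian.

For one block, a Gaussian integral shows that the second moment of the likelihood ratio is
$$
(1-r^4)^{-k/2}\ \mathbb E_{z,z'\sim\mu}\exp\frac{2r^2\langle z,z'\rangle-r^4(|z|^2+|z'|^2)}{2(1-r^4)}.
$$
The variable $\langle z,z'\rangle$ is symmetric and bounded, so this is at most $e^{C\theta^2}$. The divergence is at most the logarithm of the second moment. Summing over the blocks,
$$
{\rm KL}(y)\le C\theta^2N.\tag{16}
$$

We also need the posterior mean $\bar s=\mathbb E_1[s\mid y]$. Given $y$, the blocks of $s$ are independent. The law of the $j$-th block is proportional to $e^{\ell(z)}\mu(dz)$, where
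$$
\ell(z)=\frac{\rho\langle z,y_j\rangle-r^2|z|^2/2}{1-r^2}.
$$
Let $\varphi(h)$ be the mean of the law proportional to $e^{h\ell}\mu$. Symmetry and identity covariance give
$$
\varphi(0)=0,\qquad\varphi'(0)=\frac{\rho y_j}{1-r^2}.
$$
The second derivative is a third central moment, so $|\varphi''|\le2R\max_z\ell(z)^2$. Taylor's formula yields
$$
|\bar s_j-\rho y_j|\le C\big(\theta|y_j|+|y_j|^2+\theta^2\big).
$$
Since $\mathbb E_1|y_j|^4\le C\theta^2$, we conclude that
$$
\mathbb E_1|\bar s-\rho y|^2\le C\theta^2N.\tag{17}
$$

### A.4. The scalar measurements

Fix $y$ and the auxiliary randomness. Under $P_0$, we have $a\sim N(0,(1-\theta)I_T)$. Under $P_1$, Gaussian conditioning on $(s,y)$ gives
$$
v-y=\lambda(s-\rho y)+\omega\tilde g,\qquad
\lambda=\frac{\rho(1-\theta)}{1-r^2}\le1,\qquad
\omega^2=\frac{\eta^2(1-\theta)}{1-r^2}\in\Big[\frac{\eta^2}2,\eta^2\Big],
$$
where $\tilde g$ is standard Gaussian and independent of $(s,y)$. Write
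$$
a_i=\lambda\langle x_i,\bar s-\rho y\rangle+a_i',\qquad
a_i'=\lambda\langle x_i,s-\bar s\rangle+\omega\langle x_i,\tilde g\rangle.
$$

The queries are orthonormal, so given $s$ the numbers $\langle x_i,\tilde g\rangle$ are independent standard Gaussians. Each $x_i$ is a function of $a_1',\dots,a_{i-1}'$. Let $U_z$ be the matrix whose columns are the queries made when $a'=z$. The density of $a'$ at $z\in\mathbb R^T$ is then
$$
(2\pi\omega^2)^{-T/2}\ \mathbb E_{s\mid y}\exp\Big(-\frac{|z-\lambda U_z^\top(s-\bar s)|^2}{2\omega^2}\Big).
$$
Inside this expectation, $U_z$ is a fixed matrix with orthonormal columns, although the queries are adaptive.

We use the inequality $-|\xi|^2/(2\omega^2)\le-\langle h,\xi\rangle+\omega^2|h|^2/2$ with $h=z/K$ and $K=R^2+1$. Hoeffding's lemma, applied to the independent blocks, gives
$$
\mathbb E_{s\mid y}\,e^{\lambda\langle U_zh,\,s-\bar s\rangle}\le e^{R^2|h|^2/2}.
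$$
Hence the density of $a'$ is at most $(2\pi\omega^2)^{-T/2}e^{-|z|^2/(2K)}$. Integrating, we obtain $\mathbb E\,e^{|a'|^2/(4K)}\le(2K/\omega^2)^{T/2}$. By Jensen's inequality,
$$
\mathbb E|a'|^2\le CT\ln(1/\eta).
$$

Conditioning on $s$ in the same way shows that the density of $a$ under $P_1$ is at most $(2\pi\omega^2)^{-T/2}$. Since $1-\theta\ge\frac12$, the conditional divergence in (15) is at most
$$
T\ln(1/\omega)+\mathbb E|a|^2\le CT\ln(1/\eta)+2|\bar s-\rho y|^2.
$$
Together with (15)–(17), this proves (13). $\square$

## Appendix B. Properties of the Relaxation

### B.1. Proof of Lemma 4

Let $\xi=Yg$ and $\Lambda=\langle M,\Sigma\rangle=\mathbb E\langle M\xi,\xi\rangle$. The block $\xi_j$ has the law of $\sum_ig_iz_i$, where the vectors $z_i$ attain $\nu(\Sigma_{jj})$.

In class (I), this gives $\mathbb E\|\xi\|^q\le\Gamma^q\mathcal N(\Sigma)^{q/2}$. Let $x$ maximize $Q$ on the range of $Y$. Since $q\ge2$,
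$$
\Lambda\le Q(x)\,\mathbb E\|\xi\|^2\le Q(x)\,\Gamma^2\mathcal N(\Sigma).
$$

In class (C), put $y=M\xi$. The conditional expectation $\mathbb E[y_j\mid\xi_j]$ equals $P\xi_j$ for some matrix $P$. The Cauchy–Schwarz inequality, the definition of $\Gamma$, and Jensen's inequality give
$$
\mathbb E\langle\xi_j,y_j\rangle=\sum_i\langle z_i,Pz_i\rangle
\le\Gamma\,\nu(\Sigma_{jj})^{1/2}\big(\mathbb E\|y_j\|_{X^*}^{q'}\big)^{1/q'}.
$$
Write $\|\cdot\|_*$ for the dual norm on $\mathbb R^n$. Summing over $j$ and using Hölder's inequality,
$$
\Lambda\le\Gamma\,\mathcal N(\Sigma)^{1/2}\big(\mathbb E\|M\xi\|_*^{q'}\big)^{1/q'}.
$$

Let $\lambda$ be the maximum of $\|Mz\|_*^2/\langle Mz,z\rangle$ over all $z$ in the range of $Y$ with $Mz\ne0$. Since $q'\le2$, the last factor above is at most $\sqrt{\lambda\Lambda}$. Thus $\Lambda\le\Gamma^2\mathcal N(\Sigma)\lambda$.

For a maximizer $z$, choose $x$ with $\|x\|=1$ and $\langle x,Mz\rangle=\|Mz\|_*$. The Cauchy–Schwarz inequality for $M$ gives $Q(x)\ge\lambda$. $\square$

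### B.2. Proof of Lemma 5

Let $K=4/\varepsilon$, and write $\|\cdot\|_1$ for the trace norm. On symmetric block-diagonal matrices, define
$$
\Psi_K(S)=\min_{S'\in\mathcal S}\big\{\Psi(S')+K\|S-S'\|_1\big\}.
$$
This function is convex and does not exceed $\Psi$ on $\mathcal S$. Its subgradients have operator norm at most $K$.

*Iterations.* We make $t_*=\lceil64(K+1)^2\varepsilon^{-2}\ln n\rceil$ rounds with the step $\lambda=\sqrt{\ln n/t_*}/(K+1)$. In round $t$, put
$$
H_t=\lambda\sum_{i<t}(M-D_i),\qquad\Sigma_t=e^{H_t}/\operatorname{tr}e^{H_t}.
$$
We have $\|H_t\|_{\rm op}\le C(\varepsilon)\ln n$. So a Taylor polynomial $P$ of $e^{h/2}$, of degree $C(\varepsilon)\ln n$, has as small a relative error on the spectrum as we need. We choose it so that $\Sigma_t'=P(H_t)^2/\operatorname{tr}P(H_t)^2$ satisfies $(K+1)\|\Sigma_t'-\Sigma_t\|_1\le\varepsilon/4$.

Draw a standard Gaussian $n\times l$ matrix $Z_t$, with $l\ge m$, and set
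$$
Y_t=\frac{P(H_t)Z_t}{\|P(H_t)Z_t\|_F},\qquad S_t=\operatorname{Diag}Y_tY_t^\top,\qquad D_t\in\partial\Psi_K(S_t).
$$
Computing $Y_t$ and $MY_t$ takes $C(\varepsilon)\,l\ln n$ products.

*Regret.* Let $U_t=M-D_t$. The Golden–Thompson inequality and the bound $e^h\le1+h+h^2$ for $|h|\le1$ give
$$
\operatorname{tr}e^{H_{t+1}}\le\operatorname{tr}e^{H_t}\cdot\big(1+\lambda\langle U_t,\Sigma_t\rangle+\lambda^2(K+1)^2\big).
$$
Taking logarithms and summing, we obtain
$$
\lambda_{\max}\Big(\frac1{t_*}\sum_tU_t\Big)\le\frac1{t_*}\sum_t\langle U_t,\Sigma_t\rangle+\frac\varepsilon4.\tag{18}
$$

*Sampling error.* We have $Y_tY_t^\top=\widehat\Sigma/\operatorname{tr}\widehat\Sigma$, where $\widehat\Sigma$ is the empirical second moment of $l$ samples from $N(0,\Sigma_t')$. Given the past, both $|\operatorname{tr}\widehat\Sigma-1|$ and $|\langle M,\widehat\Sigma-\Sigma_t'\rangle|$ have expectation at most $\sqrt{2/l}$.

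A block with covariance $S$ has mean squared Frobenius error at most $2(\operatorname{tr}S)^2/l$. Hence $\mathbb E\|\operatorname{Diag}(\widehat\Sigma-\Sigma_t')\|_1\le\sqrt{2m/l}$. Since $D_t$ is block-diagonal with norm at most $K$,
$$
\mathbb E\,|\langle U_t,\Sigma_t'-Y_tY_t^\top\rangle|\le CK\sqrt{m/l}.
$$
For $l=\lceil C(m,\varepsilon)\zeta^{-2}\rceil$, Markov's inequality makes the average of these errors at most $\varepsilon/4$ with probability at least $1-\zeta$.

Let $D$ be the average of the matrices $D_t+(\Psi_K(S_t)-\langle D_t,S_t\rangle)I$. The subgradient inequality gives $\langle D,S\rangle\le\Psi(S)$ on $\mathcal S$. From (18) and the two error bounds,
$$
\lambda_{\max}(M-D)\le\max_t\big\{\langle M,Y_tY_t^\top\rangle-\Psi_K(S_t)\big\}+\frac{3\varepsilon}4.\tag{19}
$$

*Correction.* Take the best round $t$. Let $S'$ attain the minimum defining $\Psi_K(S_t)$, and put $\varrho=\|S_t-S'\|_1$.

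By polar decomposition, the rows of $Y_t$ in block $j$ form a matrix $(S_t)_{jj}^{1/2}O_j$ with $O_jO_j^\top=I$. Define $Y$ by replacing these matrices with $(S'_{jj})^{1/2}O_j$. Then $\operatorname{Diag}YY^\top=S'$.

The inequality $\|S^{1/2}-S'^{1/2}\|_F^2\le\|S-S'\|_1$ for positive semidefinite matrices (Powers and Størmer, 1970) gives $\|Y-Y_t\|_F^2\le\varrho$. Therefore
$$
\langle M,Y_tY_t^\top-YY^\top\rangle\le2\sqrt\varrho\le K\varrho+\varepsilon/4.
$$
Since $\Psi_K(S_t)=\Psi(S')+K\varrho$, inequality (19) implies (10). $\square$

### B.3. Proof of Lemma 6

Let $\bar q$ be the exponent conjugate to $q/2$, and identify diagonal matrices with vectors. Start from $E=C_0I$. It satisfies $\pm M\preceq E$ and $\|E\|_{\bar q}\le C_0n$.

Given such an $E$, apply Lemma 5 to each of the matrices $\pm E^{-1/2}ME^{-1/2}$. Use blocks of size one, $\varepsilon=\frac12$, and $\Psi(S)=C_0\|E^{-1}S\|_{q/2}$. By the assumption on $M$, the right-hand side of (10) is at most $\frac12$. So the returned matrices $D^\pm$ satisfy
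$$
\pm M\preceq ED^\pm+\tfrac12E.
$$
By homogeneity, $\langle D^\pm,S\rangle\le\Psi(S)$ for all diagonal $S\succeq0$. Hence $\|(ED^\pm)_+\|_{\bar q}\le C_0$.

Replace $E$ by
$$
E'=(ED^+)_++(ED^-)_++\tfrac12E.
$$
Then $E'$ is positive, $\pm M\preceq E'$, and $\|E'\|_{\bar q}\le2C_0+\frac12\|E\|_{\bar q}$. After $\lceil\log_2n\rceil$ updates we have $\|E\|_{\bar q}\le5C_0$, and Hölder's inequality gives the required bound.

With $\zeta=1/(40\lceil\log_2n\rceil)$, all applications of Lemma 5 succeed with probability at least $0.95$. Their total cost is $O(\ln^5n)$ products. $\square$
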